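# Learning symmetric submodular functions from a near-linear number of examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random examples are needed to learn a symmetric submodular function on $n$ elements to within a multiplicative factor, under an arbitrary distribution. The error and failure probabilities below are small constants.

Fix $r\ge2$ and let $d=2\lfloor r/2\rfloor$. For sums of symmetric submodular terms on at most $r$ elements each, we show that $\tilde\Theta(n/\gamma^{2-2/d})$ examples are necessary and sufficient for a factor $1+\gamma$, for all small $\gamma\ge n^{-d/2}$. For graph cuts this is $\tilde\Theta(n/\gamma)$. The upper bound rests on a new randomized sparsifier.

We also characterize, up to a factor $O(\log^2 n)$, the distance from any symmetric submodular function to the nearest graph cut function. It follows that those of degree $d$ are within $O(d^2\log^2n)$ of a cut function, and we learn them to that factor from $O(n)$ examples. The loss $d^2$ in this approximation is necessary for $d\le\sqrt n$. With no restriction on the degree, $O(n)$ examples give a factor $O(\sqrt n)$. All the algorithms run in polynomial time, the first for fixed $r$.

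## 1 Introduction

Symmetric submodular functions measure the cost of splitting a set in two. Cuts in graphs and hypergraphs are the standard examples. Balcan, Harvey and Iwata [5] asked how well such a function can be learned from its values on sets drawn from an unknown distribution. They proved that it is within $\sqrt n$ of the square root of a quadratic form, and derived a learning algorithm with factor $O(\sqrt n)$. They also ruled out a factor $\tilde o(n^{1/3})$. In contrast, they noted that graph cuts are exactly quadratic, and so can be learned exactly from $\tilde O(n^2)$ examples.

This contrast raises two questions. Which symmetric submodular functions behave like graph cuts? And must the number of examples grow with the number of coefficients, which is about $n^2$ for a graph and $n^d$ for a function of degree $d$? We answer both up to logarithmic factors. The table gives our bounds for small constant error and failure probabilities. They hold for all distributions and do not depend on the range of the function.

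| Symmetric submodular target | Factor | Examples that suffice | Examples needed |
|---|---|---|---|
| graph cut function | $1+\gamma$ | $\tilde O(n/\gamma)$ | $\Omega(n/\gamma)$ |
| sum of terms of arity $\le r$, with $r$ fixed and $d=2\lfloor r/2\rfloor$ | $1+\gamma$ | $\tilde O(n/\gamma^{2-2/d})$ | $\Omega(n/\gamma^{2-2/d})$ |
| degree $d\ge2$ | $O(d^2\log^2n)$ | $O(n)$ | $\Omega(n)$ |
| arbitrary | $O(\sqrt n)$ | $O(n)$ | $\Omega(n)$ |

The first two lower bounds hold for small $\gamma\ge n^{-d/2}$, where $d=2$ for graphs. At $\gamma=n^{-d/2}$ they reach the order of the number of coefficients. In the third row, the running time is a fixed polynomial, whatever the degree.

Two structural results lie behind these bounds. The first shows that only one obstruction keeps a symmetric submodular function far from all graph cuts: a partition whose parts have a total value much larger than the value of any union of parts. Low degree rules out this obstruction. The second replaces a sum of terms of bounded arity by a random sum of $\tilde O(n/\gamma^{2-2/d})$ terms that is likely to be accurate on any fixed set.

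The learning algorithm constructs neither object. It returns any hypothesis from a suitable convex cone that fits the data, although there may be far more unknowns than examples.

**Related Work** The learning model is due to Balcan and Harvey [4]. Theorem 3 of [5] states a near-linear sample bound for the factor $\sqrt{n+1}$. Its proof sketch, however, learns an unconstrained halfspace in $\Theta(n^2)$ dimensions, for which the standard analysis gives $\tilde O(n^2)$ examples. We obtain a linear bound by adding a semidefinite constraint. Our generalization argument follows the analysis of margins by random approximation in [3, 20].

Devanur et al. [10] showed that the worst distance from a symmetric submodular function to a graph cut function is $\Theta(n)$. Our characterization applies to each function separately. Up to logarithmic factors, it extends the cut form of Räcke's approximation of graphs by trees [18] and Moitra's vertex sparsifiers [17]. Its proof uses their minimax method and an argument of Razborov [19]. Exact representation by graph cuts already fails for general submodular functions of four variables, even with auxiliary vertices [23].

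Sparsifiers that preserve all values at once exist with $\tilde O(n/\gamma^2)$ terms, for graphs [6] and for all sums of symmetric submodular functions [13]. The factor $\gamma^{-2}$ is then necessary [1]. For graphs, size $\tilde O(n/\gamma)$ suffices if each value only has to be preserved with good probability [1, 9, 12, 14], and those results could replace our sparsifier in the first row of the table. They use expander decompositions and keep vertex degrees exact, and we build on both ideas. For hypergraphs of rank at least four, we know of no earlier sketch with size near-linear in $n$ and an exponent of $1/\gamma$ below 2.

## 2 Preliminaries

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $\chi(S)\in\{0,1\}^n$ be the indicator vector of $S\subseteq V$. We call $f:2^V\to\mathbb R$ *symmetric submodular* if

- $f(\emptyset)=0$,
- $f(S)=f(V\setminus S)$ for all $S$, and
- $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$.

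Such a function is non-negative, and hence subadditive. Submodularity applied to $S$ and $V\setminus T$ gives
$$f(S\triangle T)\le f(S\setminus T)+f(T\setminus S)\le f(S)+f(T).\tag{1}$$

The *degree* of a set function is its degree as a multilinear polynomial in $\chi(S)$. For a graph $G$ on $V$ with non-negative edge weights, $\mathrm{cut}_G(S)$ is the weight of the edges with exactly one end in $S$. It is a positive semidefinite quadratic form in $\chi(S)$. A set $S$ *splits* a set $e$ if $\emptyset\ne S\cap e\ne e$. The cut function of a weighted hypergraph is the weight of the hyperedges that are split.

Let $\mathcal F_r$ be the class of sums $f(S)=\sum_e f_e(S\cap e)$, where $|e|\le r$ and $f_e$ is symmetric submodular on $e$. It contains the cut functions of hypergraphs of rank $r$. In statements about $\mathcal F_r$, we write $d=2\lfloor r/2\rfloor$ and let constants depend on $r$.

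We will need convenient generators for $\mathcal F_r$. The symmetric submodular functions on $e$ form a rational polyhedral cone. Suppose a generator $g$ vanishes on a set $T$ that splits $e$. Then $g(S\triangle T)=g(S)$ by (1), so submodularity and subadditivity give $g(S)=g(S\cap T)+g(S\setminus T)$. The two summands are symmetric submodular on $T$ and on $e\setminus T$.

Repeating this step and rescaling shows that $\mathcal F_r$ is the cone generated by $O(n^r)$ *basic functions*. Each has a support $e$ of size at most $r$. It is zero unless $S$ splits $e$, and otherwise lies in $[c,1]$, where $c>0$ depends only on $r$. We count the cut functions of single hyperedges as basic. A symmetric function has no Fourier coefficients of odd order, so every symmetric function of at most $r$ elements has degree at most $d$.

## 3 Structural results

**Distance to graph cuts** Let $f\neq0$ be symmetric submodular. Let $\mathrm{dist}(f)$ be the least $\alpha$ for which some weighted graph $G$ on $V$ satisfies $f\le\mathrm{cut}_G\le\alpha f$. Define the *overlap* $\kappa(f)$ as the least number such that every partition $\mathcal P$ of $V$ satisfies
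$$\sum_{C\in\mathcal P}f(C)\le\kappa(f)\cdot\max\{f(U):U\text{ is a union of parts of }\mathcal P\}.$$
The overlap is always at most $n$, and a single hyperedge on $V$ attains this value. We will show that the overlap determines the distance up to $O(\log^2n)$.

The *atoms* of a family of sets are the classes of elements that no member of the family separates. The next lemma is Razborov's bound on submodular complexity measures [19], adapted to symmetric functions.

**Lemma 1.** If $U$ is a union of atoms of $T_1,\dots,T_k$, then $f(U)\le2\sum_i f(T_i)$.

*Proof.* Let $R_i$ be a uniformly random union of atoms of $T_1,\dots,T_i$. Then $R_0\in\{\emptyset,V\}$, so $f(R_0)=0$. The set $R_i$ is distributed as $(R\cap T_i)\cup(R'\setminus T_i)$, where $R$ and $R'$ are independent copies of $R_{i-1}$. Since $R'$ is distributed as $V\setminus R$, symmetry gives $\mathbb Ef(R'\setminus T_i)=\mathbb Ef(R\cup T_i)$. Hence
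$$\mathbb Ef(R_i)\le\mathbb E\,[f(R\cap T_i)+f(R\cup T_i)]\le\mathbb Ef(R_{i-1})+f(T_i).$$
Finally, $R_k\triangle U$ is distributed as $R_k$, so (1) gives $f(U)\le2\,\mathbb Ef(R_k)$. ■

**Lemma 2.** There is $\beta=O(\kappa(f)\log^2n)$ with the following property. Given weights $\nu_T>0$ on the sets $T\ne\emptyset,V$, there is a tree $H$ on $V$, whose edge weights are values of $f$, such that $f\le\mathrm{cut}_H$ and
$$\sum_T\nu_T\,\mathrm{cut}_H(T)\le\beta\sum_T\nu_Tf(T).$$

*Proof.* Let $\rho(u,v)$ be the total weight of the sets separating $u$ from $v$. Let $\ell(T)$ be the least $\rho(u,v)$ over the pairs separated by $T$.

For any $x>0$, the sets with $\ell(T)\le x$ have total weight at most $(n-1)x$. Indeed, each of them separates some edge of a fixed spanning forest of the graph $\{uv:\rho(u,v)\le x\}$.

For $j\in\mathbb Z$, define
$$\mathcal T_j=\{T:\ 2^{j-1}/n<\ell(T)\le2^{j+1}\}.$$
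Each $T$ lies in at most $\log_2n+3$ of these families. By the previous paragraph, a pair with $2^j<\rho(u,v)\le2^{j+1}$ is separated by members of $\mathcal T_j$ of total weight at least $2^{j-1}$.

Form $\mathcal R_j$ by keeping each $T\in\mathcal T_j$ independently with probability $\min\{1,\,8\nu_T2^{-j}\ln n\}$. A pair as above is left unseparated by $\mathcal R_j$ with probability at most $n^{-4}$. Put $F_j=\sum_{T\in\mathcal R_j}f(T)$. By a union bound and Markov's inequality, some outcome separates every pair at its own scale and satisfies
$$\sum_j2^jF_j\le16\ln n\,(\log_2n+3)\sum_T\nu_Tf(T).\tag{2}$$

Let $\mathcal P_j$ be the partition into atoms of $\bigcup_{i\ge j}\mathcal R_i$. Its parts have $\rho$-diameter at most $2^j$. These partitions are nested, and run from the singletons to $\{V\}$. By Lemma 1,
$$\sum_{C\in\mathcal P_j}f(C)\le2\kappa(f)\sum_{i\ge j}F_i .$$

Whenever $C\in\mathcal P_j$ lies in $C'\in\mathcal P_{j+1}$ and $\min C\ne\min C'$, join $\min C$ to $\min C'$ by an edge of weight $f(C)$. Every element other than 1 gets exactly one edge to a smaller element, so this defines a tree $H$. The quantity $\sum_T\nu_T\,\mathrm{cut}_H(T)$ is the sum, over the edges, of weight times $\rho$-length. It is therefore at most
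$$\sum_j2^{j+1}\cdot2\kappa(f)\sum_{i\ge j}F_i=8\kappa(f)\sum_i2^iF_i,$$
and (2) gives the required bound.

It remains to show $f(S)\le\mathrm{cut}_H(S)$. By symmetry, assume $1\notin S$. The path from 1 to an element $v$ consists of the edges created for parts containing $v$, and $v\in S$ exactly when $S$ cuts an odd number of them. So $S$ is the symmetric difference of the parts whose edges it cuts, and (1) applies. ■

**Theorem 3.** Every non-zero symmetric submodular function $f$ satisfies
$$\kappa(f)/4\ \le\ \mathrm{dist}(f)\ \le\ O(\kappa(f)\log^2n).$$

*Proof.* Suppose $f\le\mathrm{cut}_G\le\alpha f$, and let $U$ be a uniformly random union of parts of $\mathcal P$. Then
$$\sum_{C\in\mathcal P}f(C)\le\sum_{C\in\mathcal P}\mathrm{cut}_G(C)=4\,\mathbb E\,\mathrm{cut}_G(U)\le4\alpha\max_Uf(U).$$
This proves the first inequality.

For the second, consider the finite zero-sum game in which one player picks a set $T\ne\emptyset,V$ and the other picks a tree $H$ with $\mathrm{cut}_H\ge f$ whose weights are values of $f$. The first player receives $\mathrm{cut}_H(T)-\beta f(T)$. By Lemma 2 and continuity, every mixed strategy of the first player has a reply with payoff at most zero. The minimax theorem yields a distribution on these trees with $\mathbb E\,\mathrm{cut}_H\le\beta f$ everywhere. Take $G$ to be their weighted average. ■

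Some power of $\log n$ is necessary in Theorem 3. Let $V$ be a set of terminals in a larger graph, and let $f(S)$ be the minimum capacity of a cut separating $S$ from $V\setminus S$. By the Lovász–Cherkassky theorem [8, 15], there is a multicommodity flow of value $\frac12\sum_Cf(C)$ between the parts of any partition of $V$. A random union of parts separates half of this flow in expectation, so $\kappa(f)\le4$. Yet $\mathrm{dist}(f)$ can be $\Omega(\log^{1/4}n)$ for such functions [7].

**Corollary 4.** Let $f\ne0$ be symmetric submodular, and suppose that $f\le q\le\alpha f$ for some set function $q$ of degree at most $d$. Then $\mathrm{dist}(f)=O(\alpha d^2\log^2n)$. Conversely, for every $d\ge2$, some symmetric submodular $f$ of degree at most $d$ has $\mathrm{dist}(f)=\Omega(\min\{d^2,n\})$.

*Proof.* Fix a partition, and let $M$ be the largest value of $f$ on a union of parts. Let $U_p$ contain each part independently with probability $p$. The function $u(p)=\mathbb E\,q(U_p)$ is a polynomial of degree at most $d$, and it maps $[0,1]$ into $[0,\alpha M]$. The Markov brothers' inequality gives $u'(0)\le d^2\alpha M$, as in Nisan and Szegedy's bound on block sensitivity. Since $q(\emptyset)=0$, we have $u'(0)=\sum_Cq(C)\ge\sum_Cf(C)$. Thus $\kappa(f)\le\alpha d^2$, and Theorem 3 applies.

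For the converse, put $k=\lfloor\min\{d/3,\sqrt{n/2}\}\rfloor$. We may assume $k\ge2$. The formula $\phi(\sin^2\theta)=(\sin k\theta/(k\sin\theta))^6$ defines a polynomial $\phi$ of degree $3k-3$. On $[0,1]$ it satisfies $0\le\phi(t)\le\min\{1,(k^2t)^{-3}\}$, and $\phi(t)\ge(2/\pi)^6$ when $t\le k^{-2}$. Let
$$g(x)=\int_0^1\min\{x,1-x,t,1-t\}\,\phi(t)\,dt .$$
Then $g''(x)=-\phi(x)-\phi(1-x)$, so $f(S)=g(|S|/n)$ is symmetric submodular of degree at most $d$. Moreover $g\le\int_0^1t\phi(t)\,dt=O(k^{-4})$, while the range $\frac12k^{-2}\le t\le k^{-2}$ gives $n\,g(1/n)=\Omega(k^{-2})$. The partition into singletons shows that $\kappa(f)=\Omega(k^2)$. ■

**Sparse approximation** To reach a factor $1+\gamma$ for $\mathcal F_r$, we repeatedly delete a constant fraction of the terms and reweight the others at random. The reweighting preserves the coefficient of every monomial that is shared by many terms. The remaining monomials are few on a small set, while on a large set the errors average out. The random step is the walk of Lovett and Meka [16].

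**Lemma 5.** Let $W$ be a subspace of $\mathbb R^m$ of codimension at most $m/10$, all of whose vectors have coordinate sum zero. There is a random vector $\xi\in W\cap[-1,1]^m$ that always has at least $m/10$ coordinates equal to $-1$, and that satisfies $\mathbb E\xi=0$ and $\mathbb E\langle\xi,v\rangle^2\le20\|v\|^2$ for all $v$.

*Proof.* Run a standard Brownian motion in $W$ from the origin for time 10. Whenever a coordinate reaches $\pm1$, freeze it and continue in the subspace of $W$ on which the frozen coordinates vanish. Let $P_t$ be the orthogonal projection onto the subspace used at time $t$, and let $\zeta$ be the endpoint. Then
$$\mathbb E\langle\zeta,v\rangle^2=\mathbb E\int_0^{10}\|P_tv\|^2dt\le10\|v\|^2,\qquad m\ge\mathbb E\|\zeta\|^2\ge10\,\mathbb E\,\mathrm{rank}\,P_{10}.$$
The number of unfrozen coordinates is at most $\mathrm{rank}\,P_{10}+m/10$, so its mean is at most $m/5$. With probability at least $1/2$ it is at most $2m/5$. Let $\xi$ be $\zeta$ conditioned on this event.

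Conditioning at most doubles second moments, and it preserves the symmetry between $\zeta$ and $-\zeta$. At least $3m/5$ coordinates of $\xi$ are $\pm1$. The counts of the two signs differ by at most $2m/5$, because all coordinates sum to zero. So each sign occurs at least $m/10$ times. ■

**Lemma 6.** Let $f=\sum_{t=1}^mw_tg_t$ be a positive combination of $m\ge40$ distinct basic functions. There is a random non-negative combination $f'$ of at most $19m/20$ of them such that, for every $S$,
$$\mathbb Ef'(S)=f(S),\qquad\mathrm{Var}\,f'(S)\le\eta(m)f(S)^2,\qquad\text{where }\ \eta(m)=C\Big(\frac{n\log^2n}{m}\Big)^{d/(d-1)}$$
and $C$ depends only on $r$.

*Proof.* We group the terms into expanding clusters, reweight them, and bound the variance one cluster at a time.

*Step 1: clusters.* A term has *level* $j$ if $2^j\le w_t<2^{j+1}$. Let $\mathcal Q_j$ be the partition of $V$ into the connected components formed by the supports of the terms of level at least $j$. Put $L=\lceil2\log_2m\rceil=O(\log n)$. The *nodes* of level $j$ are the parts of $\mathcal Q_{j+L}$. Initially, a *cluster* of level $j$ consists of the nodes and the terms of level $j$ that lie in one part of $\mathcal Q_j$. Over all levels, the number of nodes in clusters with at least two nodes is at most
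$$\sum_j2\,(|\mathcal Q_{j+L}|-|\mathcal Q_j|)\le2Ln .$$

Put $\Delta=m/(4Ln\log_2n)$. Suppose that the nodes of a cluster can be divided into two sides, the smaller with $k\ge1$ nodes, so that fewer than $\Delta k$ of its terms meet both sides. Then set those terms aside, and make each side a cluster. Repeat while possible.

A node is on the smaller side at most $\log_2n$ times. So at most $\Delta\cdot2Ln\log_2n=m/2$ terms are set aside. Call the remaining $m'\ge m/2$ terms *active*.

*Step 2: reweighting.* Restrict an active term to unions of nodes of its level. It becomes a symmetric function of the at most $r$ nodes that its support meets. For a set $X$ of nodes we can therefore write
$$g_t(X)=\sum_{A\subseteq X,\ 1\le|A|\le d}a_{t,A}.$$
Here $|a_{t,A}|\le2^r$, and $a_{t,A}=0$ unless the support of $g_t$ meets every node of $A$.

Call a set $A$ of nodes in a cluster *heavy* if $a_{t,A}\ne0$ for more than $20\cdot2^r$ terms of the cluster. Each term has at most $2^r$ non-zero coefficients, so all clusters together have at most $m'/20$ heavy sets. Let $W\subseteq\mathbb R^{m'}$ be defined by $\sum_t\xi_t=0$ and, for every cluster and each of its heavy sets $A$, the equation
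$$\sum_{t\text{ in the cluster}}\xi_tw_ta_{t,A}=0.\tag{3}$$
The codimension is at most $m'/20+1\le m'/10$. Take $\xi$ from Lemma 5, and obtain $f'$ by replacing each active weight $w_t$ with $(1+\xi_t)w_t$. At least $m/20$ terms vanish, and $\mathbb Ef'=f$.

*Step 3: variance.* Fix $S$. Then $f'(S)-f(S)=\langle\xi,v\rangle$, where $v_t=w_tg_t(S)$. We may subtract any vector of $W^\perp$ from $v$. By Lemma 5, it suffices to reach $\|v\|^2=O(\Delta^{-d/(d-1)})f(S)^2$ in this way. Consider a cluster of level $j$.

Case 1: $S$ splits some node of level $j$. Then $S$ splits the support of a term of level at least $j+L$, so $f(S)\ge c\,2^jm^2$. Each term of the cluster has $v_t\le2f(S)/(cm^2)$. All clusters in this case together contribute $O(f(S)^2/m^3)$ to $\|v\|^2$. This is small enough, since $\Delta^{d/(d-1)}\le m^2$.

Case 2: $S$ is a union of nodes of level $j$. It divides the nodes of the cluster into two sides. Let $X$ be the smaller side, and let $b$ be the number of terms of the cluster whose supports $S$ splits. By Step 1, $|X|\le b/\Delta$. By symmetry, $g_t(S)=g_t(X)$ for every term of the cluster.

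If we leave $v$ unchanged, the cluster contributes $O(4^jb)$. Alternatively, we can use (3) to remove $w_ta_{t,A}$ from $v_t$ for every heavy $A\subseteq X$. There are at most $|X|^d$ sets $A\subseteq X$ with $1\le |A|\le d$, so this leaves $O(|X|^d)$ non-zero coordinates, each of size $O(2^j)$. The better choice contributes at most a constant times
$$4^j\min\{b,(b/\Delta)^d\}\ \le\ 4^j\,b^{\frac{d-2}{d-1}}\,(b/\Delta)^{\frac d{d-1}}\ =\ (2^jb)^2\,\Delta^{-d/(d-1)}.$$
The numbers $2^jb$ sum to at most $f(S)/c$ over the clusters, so their squares sum to $O(f(S)^2)$. ■

**Theorem 7.** Fix $r\ge2$, and let $f\in\mathcal F_r$ and $0<\gamma<1$. There is a random non-negative combination $\tilde f$ of $O(n\log^2n/\gamma^{2-2/d})$ basic functions such that, for every $S$,
$$\mathbb E\tilde f(S)=f(S),\qquad\mathrm{Var}\,\tilde f(S)\le\gamma^2f(S)^2/4 .$$
If $f$ is the cut function of a hypergraph of rank at most $r$, then $\tilde f$ can be taken to be that of a reweighted subhypergraph.

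*Proof.* Let $s=C'n\log^2n/\gamma^{2-2/d}$ for a large constant $C'$. Starting from $f_0=f$, apply Lemma 6 while the number $m_i$ of terms of $f_i$ exceeds $s$. Let $\tilde f$ be the result. Each step preserves expectations.

The sequence $f_i(S)^2/\prod_{l<i}(1+\eta(m_l))$ is a supermartingale. Since $m_{l+1}\le19m_l/20$, the denominator never exceeds $e^{20\eta(s)}$. Hence $\mathbb E\tilde f(S)^2\le e^{20\eta(s)}f(S)^2$. Finally $\eta(s)\le C\gamma^2/C'$, which gives the variance bound. ■

## 4 PMAC learning from few examples

In the PMAC model [4], the learner sees $m$ independent sets $S_i$ from an unknown distribution $D$, together with their values under an unknown target $f^*$. It *learns with factor $\alpha$* if, with probability at least $1-\delta$, its output $f$ satisfies
$$\Pr_{S\sim D}\,[\,f(S)\le f^*(S)\le\alpha f(S)\,]\ge1-\epsilon .$$
Sample bounds allow real labels. Running times are measured in terms of $n$, $1/\gamma$ and the length of the input, with rational labels. Throughout, we write
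$$m(s)=O\Big(\frac{s\log^2(2/\epsilon)+\log(1/\delta)}{\epsilon}\Big),\qquad\lambda=\frac{1+\gamma}{1-\gamma}.$$

A class $\mathcal G$ of set functions has *pseudo-dimension* at most $s$ if, for every threshold function $\theta$, the families $\{S:g(S)>\theta(S)\}$ with $g\in\mathcal G$ form a class of VC-dimension at most $s$. The same then holds with the inequality reversed. The next lemma shows that a large class generalizes whenever its members have random approximations in a small class.

**Lemma 8.** Let $0<\gamma<1$, and let $\mathcal G$ have pseudo-dimension at most $s$. Let $\mathcal H$ be a class of non-negative set functions. Suppose that for each $h\in\mathcal H$ there is a random $g\in\mathcal G$ with
$$\Pr[\,|g(S)-h(S)|\le\gamma h(S)\,]\ge3/4\qquad\text{for every }S.$$
Fix non-negative set functions $a\le b$, and draw $m(s)$ sets from $D$. With probability at least $1-\delta$, every $h\in\mathcal H$ that satisfies $a\le h\le b$ on the sample satisfies $a/\lambda\le h\le\lambda b$ with $D$-probability at least $1-\epsilon$.

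*Proof.* Choose an odd $k=O(\log(2/\epsilon))$ so that the median of $k$ independent copies of $g$ misses $(1\pm\gamma)h(S)$ with probability at most $\epsilon/32$, for each $S$. For a median $\bar g$ of any $k$ members of $\mathcal G$, let
$$E(\bar g)=\{S:\ \bar g(S)<(1-\gamma)a(S)\ \text{ or }\ \bar g(S)>(1+\gamma)b(S)\}.$$
By Sauer's lemma, these events have at most $\Pi=(2em/s)^{2sk}$ traces on $2m$ sets. We apply the relative form of the Vapnik–Chervonenkis inequality [2]. It shows that, except with probability $4\Pi e^{-\epsilon m/16}$, each such event of empirical measure at most $\epsilon/16$ has $D$-measure at most $\epsilon/2$. For $m=m(s)$, the exceptional probability is at most $\delta$.

Fix a sample that is not exceptional, and let $h$ fit it. By averaging, some median $\bar g$ misses $(1\pm\gamma)h$ on a collection of sets whose empirical measure and $D$-measure sum to at most $\epsilon/16$. Then $E(\bar g)$ has empirical measure at most $\epsilon/16$, and so has $D$-measure at most $\epsilon/2$. Outside $E(\bar g)$ and that collection, $a/\lambda\le h\le\lambda b$. ■

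---

**ALGORITHM 1:** Learning by convex feasibility.

**Input:** Examples $(S_i,f^*(S_i))$, a cone $\mathcal H$, a power $p\in\{1,2\}$, and parameters $\alpha$ and $\gamma$.

- Find any $h\in\mathcal H$ such that $f^*(S_i)^p\le h(S_i)\le\alpha f^*(S_i)^p$ for all $i$.

**Output:** The function $(h/(\lambda\alpha))^{1/p}$.

---

**Theorem 9.** For every distribution $D$ and all $0<\gamma,\epsilon,\delta<1/2$, the following can be achieved in polynomial time.

(1) For fixed $r\ge2$, the class $\mathcal F_r$ is learned with factor $1+\gamma$ from $m(n\log^3n/\gamma^{2-2/d})$ examples.

(2) Every non-zero symmetric submodular $f^*$ is learned with factor $8\,\mathrm{dist}(f^*)$ from $m(n)$ examples, and the output is a graph cut function. The factor is $O(\kappa(f^*)\log^2n)$, and it is $O(d^2\log^2n)$ if $f^*$ has degree $d$. The algorithm does not need to know these parameters.

(3) Every symmetric submodular function is learned with factor $(1+\gamma)\sqrt n$ from $m(n/\gamma^2)$ examples.

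*Proof.* Suppose Lemma 8 applies to $\mathcal H$. Taking $a=(f^*)^p$ and $b=\alpha a$ shows that Algorithm 1 has factor $(\lambda^2\alpha)^{1/p}$ whenever its program is feasible. In parts (1) and (3) we divide $\gamma$ by a constant at the end.

For (1), take $\mathcal H=\mathcal F_r$ and $p=\alpha=1$. This is a feasible linear program with $N=O(n^r)$ variables. Let $\mathcal G$ consist of the combinations of $s$ basic functions, with $s$ as in Theorem 7. Chebyshev's inequality gives the approximation needed in Lemma 8. For fixed thresholds, $\mathcal G$ has at most $N^s(ek/s)^{s}$ traces on $k\ge s$ sets. Its pseudo-dimension is therefore $O(s\log n)$.

For (2) and (3), consider any $h(S)=\chi(S)^{\mathsf T}M\chi(S)$ with $M$ positive semidefinite. Put $k=\lceil8/\gamma^2\rceil$, draw independent centered Gaussian vectors $z_1,\dots,z_k$ with covariance $M$, and set
$$g(S)=\frac1k\sum_{i=1}^k\langle z_i,\chi(S)\rangle^2 .$$
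This has mean $h(S)$ and variance $2h(S)^2/k\le\gamma^2h(S)^2/4$. For fixed $S$, it is a quadratic polynomial in $nk$ parameters. By Warren's bound [22], $t\ge nk$ such polynomials have at most $(O(t/nk))^{nk}$ sign patterns. So these functions $g$ have pseudo-dimension $O(n/\gamma^2)$, and Lemma 8 applies to every class of positive semidefinite forms.

For (2), let $\mathcal H$ be the graph cut functions, and take $p=1$ and $\gamma=1/3$, so that $\lambda=2$. Solve the linear program for $\alpha=1,2,4,\dots$ until it is feasible. This happens at some $\alpha\le2\,\mathrm{dist}(f^*)$. Since $\kappa(f^*)\le n$, only $O(\log n)$ values can occur, and the union bound over them is absorbed in $m(n)$. Theorem 3 and Corollary 4 bound $\mathrm{dist}(f^*)$.

For (3), let $\mathcal H$ be all positive semidefinite forms, and take $p=2$ and $\alpha=(1+\gamma)n$. By [5, Theorem 2], with John's theorem applied in the linear span of the base polytope, some $h\in\mathcal H$ satisfies $(f^*)^2\le h\le n(f^*)^2$.

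To solve this program, restrict $M$ to the part of the span of the sample vectors that is orthogonal to those labeled zero. This preserves feasibility. The feasible region is then bounded, and the slack $1+\gamma$ makes it full-dimensional. Its inner and outer radii have logarithms of polynomial size, so the ellipsoid method finds a solution in polynomial time. ■

The proof of (1) also covers terms of unbounded arity, provided that they come from a known list. Any non-negative combination of symmetric submodular functions can be approximated everywhere within $1\pm\gamma$ by reweighting $\tilde O(n/\gamma^2)$ of them [13]. So non-negative combinations of $N$ given symmetric submodular functions are learned with factor $1+\gamma$ from $m(\tilde O(n\log N/\gamma^2))$ examples.

We turn to lower bounds. For small $\epsilon$ and $\delta$, any finite factor requires $\Omega(n/\epsilon)$ examples. To see this, take a matching with weights in $\{0,1\}$. The singletons formed by one end of each edge are shattered, and an approximation reveals which values are zero, so the bound of [11] applies. The next theorem shows that the dependence on $\gamma$ in Theorem 9(1) is also optimal.

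**Theorem 10.** For each even $d\ge2$ there is $c_d>0$ such that the following holds. Let $n^{-d/2}\le\gamma\le c_d$ and $\epsilon,\delta\le c_d$. Any algorithm that learns the cut functions of weighted $d$-uniform hypergraphs with factor $1+\gamma$, under all distributions, needs at least $c_d\,n/(\epsilon\gamma^{2-2/d})$ examples.

*Proof.* Put $\gamma_0=2^{-d}/20$ and $k=\lfloor(\gamma_0/\gamma)^{2/d}\rfloor$. Then $d\le k\le n$ if $c_d$ is small. Form $B=\lfloor n/k\rfloor$ disjoint blocks of size $k$, and place all $M=\binom kd$ hyperedges in each block. Note that $\gamma\sqrt M\le\gamma_0$ and $BM=\Omega(n/\gamma^{2-2/d})$.

Draw the weights $w$ independently with density $\psi^2$, where $\psi(x)=\sqrt2\sin\pi x$ on $[0,1]$ and $\psi=0$ elsewhere. Let $\Psi^2$ be their joint density. Since $\int\psi\psi'=0$ and $\int\psi'^2=\pi^2$, every vector $u$ satisfies
$$\|\Psi(\cdot-u)-\Psi\|_2\le\|\partial_u\Psi\|_2=\pi\|u\|.$$
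By Cauchy–Schwarz, the total variation distance between $w$ and $w+u$ is at most $\pi\|u\|$.

Put $\tau=4^{-d}/16$ and $p=\epsilon/\tau$. With probability $p$, the distribution $D$ picks a uniform block and a uniform subset of it. Otherwise it picks $\emptyset$. Suppose the learner uses $m\le BM/(4p)$ examples, and condition on the test set $S$ being drawn from a given block.

Let $v(S)\in\{0,1\}^M$ indicate the hyperedges of this block that $S$ splits. With probability at least $1/2$, at most $M/2$ training sets were drawn from the block. In that case, the orthogonal projection $P$ onto the complement of the span of their vectors has rank at least $M/2$.

Because $d$ is even, the Fourier coefficient of $S\mapsto\langle y,v(S)\rangle$ at a $d$-set $e$ is $-2^{1-d}y_e$. Hence $\mathbb E\,vv^{\mathsf T}\succeq4^{1-d}I$, and so $\mathbb E\|Pv\|^2\ge2\cdot4^{-d}M$. Since $\|Pv\|^2\le M$ always, we have $\|Pv\|^2\ge4^{-d}M$ with probability at least $4^{-d}$.

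Fix training and test sets for which both events hold, and fix the learner's coins. Let $u=Pv/(2\pi\|Pv\|)$, extended by zero to the other blocks. The weights $w$ and $w+u$ give the same training labels. Their test labels differ by
$$\langle u,v\rangle\ge2^{-d}\sqrt M/(2\pi)>\gamma M\ge\gamma\langle w,v\rangle ,$$
so no prediction is valid for both. The set $G$ of weights on which the learner succeeds is thus disjoint from $G-u$. Since $\Pr[G-u]\ge\Pr[G]-1/2$, we get $\Pr[G]\le3/4$.

The expected error rate on sets drawn from the blocks is therefore at least $\frac12\cdot4^{-d}\cdot\frac14=2\tau$. So this rate exceeds $\tau$ with probability at least $\tau$. For some fixed target, the error under $D$ then exceeds $p\tau=\epsilon$ with probability at least $\tau>\delta$. ■

By the proof of Theorem 9(1), the number of terms in Theorem 7 is also optimal in this range of $\gamma$, up to a factor $O(\log^3n)$.

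One might hope to replace bounded arity by bounded degree in Theorem 9(1). This fails from degree 6 onward.

**Theorem 11.** Fix an even $d\ge6$. There is $\gamma_d>0$ such that, for infinitely many $n$, learning symmetric submodular functions of degree at most $d$ with factor $1+\gamma_d$ and $\epsilon=\delta=1/4$ requires $\Omega(n^{d/2-1}/\log n)$ examples.

*Proof.* Write $d=2t+2$, and let $n+1$ be a large power of two. We use the dual BCH code, written over $\{\pm1\}$. It has $(n+1)^t$ words, the coordinates of a random word are $2t$-wise independent, and distinct words have inner product $O(\sqrt n)$ in absolute value [21]. Let $y_1,\dots,y_N$ be the words other than the all-ones word $\mathbf 1$. For $\sigma\in\{\pm1\}^N$, define
$$q_\sigma(x)=\sum_{j=1}^N\sigma_j\,(\langle y_j,x\rangle/n)^d .$$
For $x\in[-1,1]^n$, independence gives $\sum_j(\langle y_j,x\rangle/n)^{2t}\le(n+1)^t(2t/n)^t=O(1)$. So every second derivative of $q_\sigma$ is $O(n^{-2})$ on this cube. For a large integer $C$ depending only on $d$, all mixed second derivatives of
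$$f_\sigma(x)=C\big(1-(\langle\mathbf 1,x\rangle/n)^2\big)+q_\sigma(x)-q_\sigma(\mathbf 1)$$
are non-positive. Identifying sets with sign vectors, $f_\sigma$ is symmetric submodular of degree at most $d$.

The bound on inner products gives $f_\sigma(y_j)=C+\sigma_j+O(1/n)$. An approximation with factor $1+1/C$ therefore reveals $\sigma_j$. Let $D$ be uniform on the $y_j$, and let $\sigma$ be uniform.

Each label is an integer multiple of $n^{-d}$ and is $O(1)$. Once the sample sets and the coins are fixed, the learner has only $2^{O(m\log n)}$ possible outputs. An output is valid on three quarters of the $y_j$ for at most a $2^{-\Omega(N)}$ fraction of the vectors $\sigma$. Hence $m=\Omega(N/\log n)$. ■

## 5 Discussion and Open Problems

The main question left open is whether a symmetric submodular function of degree $d$ is within $O(d^2)$ of a graph cut function, with no dependence on $n$. By Theorem 9(2), this would give a constant factor from $O(n)$ examples for every fixed degree. A proof would have to use more than the overlap, since the example after Theorem 3 has bounded overlap and unbounded distance.

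The right power of $\log n$ in Theorem 3 is also unknown. For graph cuts, our proofs give $O(\min\{n/\gamma^2,\ n\log^3n/\gamma\})$ examples at constant $\epsilon$ and $\delta$, and we do not know whether $O(n/\gamma)$ suffice. Finally, Theorem 11 leaves open whether all symmetric submodular functions of degree 4 can be learned with factor $1+\gamma$ from a near-linear number of examples.
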